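\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\kb}[1]{|#1\rangle\!\langle#1|}
\newcommand{\ip}[2]{\langle#1|#2\rangle}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\pg}{p_{\mathrm{guess}}}
\allowdisplaybreaks

\title{Total insecurity can fail above the distillable key:\\
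a counterexample to the strong converse\\ for mixed tripartite quantum states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In secret key distillation, two parties use local operations and public discussion to turn copies of a quantum state, shared with an eavesdropper, into a secret key. In the special case of privacy amplification the optimal rate satisfies the strong converse property, and Salzmann and Datta showed that exceeding it makes the subsequent communication totally insecure. We prove that both statements fail for general key distillation. For every $\eps\in(0,1)$ we construct a finite-dimensional tripartite state from which $\eps$-secure keys can be distilled, at all large blocklengths, at a rate that exceeds the distillable key by any prescribed amount. The protocol needs one public message in each direction and no further resource, while our upper bound on the distillable key allows any number of rounds. In these states the eavesdropper is classical and does not hold a purification, and the marginal of the honest parties is separable. The same states show that the distillable key of mixed tripartite states is discontinuous in fixed dimension, and that a single ebit, returned intact, can raise the asymptotic key rate. The proofs rest on a state discrimination game in which every local strategy loses each round with probability bounded away from zero, although arbitrarily many independent rounds can all be won with probability $1-\eps$.
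\end{abstract}

\section{Introduction}

The optimal rate of an information-theoretic task is defined by requiring that the error vanish as the number $n$ of uses of the resource grows. In practice one fixes a small tolerance $\eps>0$ instead. The \emph{strong converse property} says that this makes no difference: at any higher rate the error tends to one. In cryptography it says that the optimal key rate is a sharp security threshold.

Salzmann and Datta~\cite{SD} studied this threshold for privacy amplification. Here Alice and Bob hold the same random variable $X$, and an eavesdropper, Eve, holds a correlated quantum system $E$. Above the rate $H(X|E)$, the distance from an ideal key tends to one exponentially fast \cite{SD,SGC}; see \cite{RT,RC} for exact exponents. Salzmann and Datta also gave this an operational meaning, which they called \emph{total insecurity}. If such a key is used for encryption, and Eve knows a typical list of candidates for the message, then she identifies the message with probability tending to one, even for some exponentially long lists.

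Privacy amplification is the last step of the more general task of \emph{secret key distillation}. In this task Alice, Bob and Eve share copies of an arbitrary state $\rho_{ABE}$, and Alice and Bob may talk in public. It was introduced for classical sources in \cite{Maurer,AC} and for tripartite quantum states in \cite{DW,CEHHOR}. Its optimal rate is the \emph{distillable key} $K_D(\rho)$. Is $K_D$ also a threshold for total insecurity?

The known results point towards a positive answer. The strong converse holds for classical sources in which Eve's variable is a degraded version of Bob's \cite{HTW}. It was recently proved for private communication, without public discussion, over every finite-dimensional quantum wiretap channel \cite{CHT}; see also \cite{BT}. For quantum states, several upper bounds on $K_D$ are strong converse rates \cite{WTB,BHPTW}. A failure of the strong converse was found in \cite{MPS} for entanglement distillation assisted by correlated catalysts. We are not aware of an earlier counterexample for unassisted key distillation from independent copies of a state.

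In this paper we show that the answer is negative, however small the tolerance $\eps$ is. Our states depend on $\eps$ and are mixed, so Eve does not hold a purification. We do not settle the two special cases in which $\rho_{ABE}$ is pure or entirely classical.

\subsection{The setup of secret key distillation}

Let $\rho\equiv\rho_{ABE}$ be a state on a finite-dimensional Hilbert space. A \emph{protocol} on $\rho^{\otimes n}$ has an arbitrary finite number of rounds. In each round Alice or Bob applies a local quantum instrument with finitely many outcomes, which may depend on the earlier messages, and announces the outcome. Eve receives the whole transcript $F$. Finally, local measurements produce keys $K_A,K_B$ in a finite set $\cK$. If $\omega$ is the final state, the \emph{error} of the protocol is
\begin{equation}\label{eq:error}
\frac12\Big\|\,\omega_{K_AK_BFE^n}-\frac1{|\cK|}\sum_{k\in\cK}\kb{k}\otimes\kb{k}\otimes\omega_{FE^n}\Big\|_1 .
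\end{equation}
Let $l^\eps(\rho^{\otimes n})$ be the supremum of $\log|\cK|$ over protocols with error at most $\eps$, and put
\begin{equation}\label{eq:KD}
K_D^\eps(\rho):=\liminf_{n\to\infty}\frac{l^\eps(\rho^{\otimes n})}{n},
\qquad
K_D(\rho):=\lim_{\eps\to0}\,\limsup_{n\to\infty}\frac{l^\eps(\rho^{\otimes n})}{n}.
\end{equation}
The strong converse property would imply $K_D^\eps(\rho)\le K_D(\rho)$ for all $\eps\in(0,1)$.

\section{Main results}

\begin{itemize}
\item \textbf{Failure of the strong converse for key distillation} (Theorem~\ref{thm:main}). For every $\eps\in(0,1)$ there are constants $c>0$ and $C$ such that, for every integer $g\ge3$, some finite-dimensional state $\rho_{ABE}$ with $E$ classical and $\rho_{AB}$ separable satisfies
\[
K_D(\rho)\le(1-c)\,g+C
\qquad\text{and}\qquad
K_D^\eps(\rho)\ge g-2 .
\]
The gap is therefore arbitrarily large, and no tolerance is small enough to restore the converse for all states. The constant $c$ that we obtain is small. It must tend to zero with $\eps$, because $K_D^\eps\le K_D/(1-\eps)$ for every state (Proposition~\ref{prop:weak}).

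\item \textbf{Discontinuity of the distillable key} (Corollary~\ref{cor:ebit}). For the same states, one ebit for the entire block of $n$ copies makes every rate below $g-2$ achievable with vanishing error, and the ebit is returned. It follows that $K_D$ is a discontinuous function on the mixed tripartite states of a fixed, sufficiently large, finite dimension. By contrast, a loan of secret key does not raise $K_D$ \cite{CEHHOR}, and distillable entanglement is continuous \cite{SS}.

\item \textbf{Failure of total insecurity} (Corollary~\ref{cor:secure}). For these states, with $g$ large, Alice can encrypt messages at a fixed rate above $K_D(\rho)$ in such a way that Bob always decodes correctly. For every set $\cM_n$ of equally likely messages, Eve guesses the message with probability at most $\eps+1/|\cM_n|$.

\item \textbf{Failure of parallel repetition in local state discrimination} (Theorem~\ref{thm:game}). For every $\eps\in(0,1)$ there is a game on orthogonal states with separable average, and a $\delta>0$, with the following properties. If $n$ independent rounds are played jointly, every separable measurement loses each round with probability at least $\delta$. Nevertheless, for every $n$, local operations and one classical message win all rounds with probability at least $1-\eps$.
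\end{itemize}

The last result is the source of the others. We attach to each round of the game a classical correlation worth about $g$ bits of key. To extract this key, Alice has to publish all but one coordinate of her data. The winning answers of the game are exactly the coordinates that Eve does not know. A protocol with error $\eps$ can win all rounds at once. A protocol with vanishing error is instead limited by the average number of rounds that can be won.

\section{Preliminaries}

Logarithms are to base two, $[r]=\{1,\dots,r\}$, and an \emph{ebit} is the state $\ket\Phi=(\ket{00}+\ket{11})/\sqrt2$. A POVM on $AB$ is \emph{separable} if each of its elements is a sum of tensor products of positive semi-definite operators. Every measurement made by local operations and public communication is separable.

\subsection{Entropies and public communication}

We write $H$ for the entropy and $I$ for the mutual information. The following fact is standard.

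\begin{lemma}\label{lem:mono}
If a protocol with transcript $F$ maps $AB$ to final systems $A'B'$, then $I(A':B'|F)\le I(A:B)$.
\end{lemma}

\begin{proof}
For one instrument $A\to A'F_1$, the chain rule and data processing give $I(A':B|F_1)\le I(A'F_1:B)\le I(A:B)$. The same holds for Bob. Apply this in every round, conditionally on the earlier messages.
\end{proof}

For any classical random variables $K,T,U,V$ we have
\begin{equation}\label{eq:common}
H(K|T)\le I(KU:KV|T)\le I(U:V|T)+H(K|U)+H(K|V).
\end{equation}

\subsection{Privacy amplification}

For classical $T$ and $D$ let $\pg(T|D)=\sum_d\max_t\bP(T=t,D=d)$. Let $h$ be drawn independently from a 2-universal family of hash functions with $l$ output bits. The leftover hash lemma \cite[Lemma 2.4]{DORS} states that $(h(T),h,D)$ is within total variation distance
\begin{equation}\label{eq:LHL}
\tfrac12\sqrt{2^l\,\pg(T|D)}
\end{equation}
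of $(U,h,D)$, where $U$ is uniform on $\{0,1\}^l$ and independent of $(h,D)$.

\subsection{An entropy inequality for linear equations}

Let $q=2^g$ and let $\cS$ be a set of $m\ge1$ indices, not containing $0$. We call $x\in\bF_q^{\cS}$ and $y\in\bF_q^{\cS\cup\{0\}}$ \emph{incident} if $y_0=\sum_{s\in\cS}x_sy_s$. The next lemma is an entropic form of the expander mixing lemma. Mixing in incidence graphs was used by G\"urp\i nar and Romashchenko \cite{GR} to bound the communication needed for key agreement.

\begin{lemma}\label{lem:mix}
Let $X=(X_1,\dots,X_n)$ and $Y=(Y_1,\dots,Y_n)$ have any joint distribution under which every pair $(X_i,Y_i)$ is incident. Then
\[
H(XY)\le m\,I(X:Y)+n(mg+m+1).
\]
\end{lemma}

\begin{proof}
Let $M$ be the $q^m\times q^{m+1}$ incidence matrix, let $J$ be the all-ones matrix of the same size, and put $M_0=M-J/q$. Each $x$ is incident with $q^m$ vectors $y$, and two distinct vectors $x,x'$ have $q^{m-1}$ of them in common. Hence $M_0M_0^{T}=(q^m-q^{m-1})\id$. Thus $\|M_0\|_{2\to2}\le q^{m/2}$, and clearly $\|M_0\|_{1\to\infty}\le1$.

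Put $p=(m+1)/m$, with dual exponent $p'=m+1$. The Riesz--Thorin theorem gives $\|M_0\|_{p\to p'}\le q^{m/(m+1)}$. Also $\|J/q\|_{p\to p'}=q^{(2m+1)/p'-1}=q^{m/(m+1)}$. Since $p\le p'$, the norm $\|\cdot\|_{p\to p'}$ is submultiplicative under tensor products, by Minkowski's inequality \cite[Lemma 2]{Beckner}. The vectors $P_X^{1/p}$ and $P_Y^{1/p}$ have unit $p$-norm, so
\[
\sum_{x,y}M^{\otimes n}(x,y)\,P_X(x)^{1/p}P_Y(y)^{1/p}\le\big(2q^{m/(m+1)}\big)^n .
\]
Jensen's inequality now yields
\[
H(XY)-\frac{m}{m+1}\big(H(X)+H(Y)\big)
=\bE\log\frac{P_X(X)^{1/p}P_Y(Y)^{1/p}}{P_{XY}(X,Y)}
\le n\Big(1+\frac{mg}{m+1}\Big).
\]
Multiplying by $m+1$ proves the claim.
\end{proof}

\section{Failure of parallel repetition in local state discrimination}

Given real unit vectors $a_z\in\bR^3\subset\bC^3$, indexed by $z\in\bZ_N$, define the orthonormal states
\begin{equation}\label{eq:psi}
\ket{\psi_\theta}=\frac1{\sqrt N}\sum_{z\in\bZ_N}\zeta^{\theta z}\,\ket z\otimes\ket{a_z},
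\qquad \theta\in\bZ_N,\quad \zeta=e^{2\pi\mathrm i/N}.
\end{equation}
Alice holds the first factor and Bob the second. The average of these states is separable:
\begin{equation}\label{eq:avg}
\bar\psi:=\frac1N\sum_\theta\kb{\psi_\theta}=\frac1N\sum_z\kb z\otimes\kb{a_z}.
\end{equation}

In one round of the \emph{game}, a label $\Theta=(\Theta_1,\dots,\Theta_r)$ is drawn uniformly from $\bZ_N^r$, and Alice and Bob receive the $r$ pairs $\psi_{\Theta_1}\otimes\dots\otimes\psi_{\Theta_r}$. They have to identify one pair of their own choice. That is, they give an answer in $\cS:=[r]\times\bZ_N$, and they win if it lies in
\[
S(\Theta):=\{(j,\Theta_j):j\in[r]\}.
\]
In the $n$-round game the labels are independent, all $nr$ pairs are handed out at once, and one answer is required for each round. We write $\Theta_{ij}$ for the label of pair $j$ in round $i$.

\begin{theorem}\label{thm:game}
For every $\eps\in(0,1)$ there are integers $r,N$, vectors $(a_z)$ and a number $\delta>0$ such that the following statements hold for every $n$.
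\begin{enumerate}
\item[(i)] Every separable measurement on the $nr$ pairs loses round $i$ with probability at least $\delta$, for each $i\in[n]$.
\item[(ii)] With local operations and one classical message from Bob, Alice can find answers which win all $n$ rounds with probability at least $1-\eps$.
\item[(iii)] If they also share one ebit, Alice can learn all $nr$ labels with certainty, and they share one ebit afterwards.
\end{enumerate}
\end{theorem}

The closest earlier result is due to Akibue and Kato \cite{AK}. They found ensembles of Bell states for which the probability of identifying $n$ independent samples tends to one. The average states of those ensembles are entangled, and the error in each round tends to zero as well. What we need is that (i) and (ii) hold together. The measurement in (ii) is the random measurement of environment-assisted decoding and state merging \cite{SVW,HOW}. The construction in (iii) adapts the Clifford factorisation of real Schur multipliers \cite{Ricard,HM}. Catalysis in local discrimination was observed in \cite{YDY}.

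\begin{proof}[Proof of Theorem~\ref{thm:game}]
We start with (ii). Its proof fixes $r$ and works for any choice of the vectors.

Fix $j\in[r]$ and consider pair $j$ of all $n$ rounds. For labels $\theta\in\bZ_N^n$ their state is $N^{-n/2}\sum_{z\in\bZ_N^n}\zeta^{\theta\cdot z}\ket z\ket{a_z}$, where now $a_z=a_{z_1}\otimes\dots\otimes a_{z_n}$. Let $\gamma$ be a standard complex Gaussian vector in $(\bC^3)^{\otimes n}$, with law $\mu$, so that $\bE\kb\gamma=\id$. Bob measures the POVM $\kb\gamma\,d\mu(\gamma)$ and announces $\gamma$. Alice is left with the unnormalised vector
\[
N^{-n/2}\sum_z\zeta^{\theta\cdot z}\,\xi_z\ket z,\qquad \xi_z:=\ip\gamma{a_z}.
\]
Let $\tau=\eps/2$. Alice applies an instrument which \emph{accepts} with the Kraus operator
\[
\sum_{z:\,|\xi_z|^2\ge\tau}\frac{\sqrt\tau}{\xi_z}\,\kb z ,
\]
which is a contraction. If she accepts, she measures in the Fourier basis of $\bZ_N^n$.

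Let $\varphi(\gamma)$ be the fraction of strings $z$ with $|\xi_z|^2\ge\tau$. Each $\xi_z$ is a standard complex Gaussian, so $\bE\varphi=e^{-\tau}$. For every $\theta$,
\[
\bP(\text{accept})=\tau\,\bE\varphi=\tau e^{-\tau},
\qquad
\bP(\text{accept and obtain }\theta)=\tau\,\bE[\varphi^2]\ge\tau e^{-2\tau}.
\]
Conditionally on acceptance, Alice's string is therefore wrong with probability at most $1-e^{-\tau}\le\tau$. Bob's POVM can be made finite. Indeed, the mean of the integrable, finite-dimensional random vector $(\kb\gamma,\varphi,\varphi^2)$ lies in the convex hull of its range, so $\mu$ can be replaced by a finitely supported law with the same three means.

Alice and Bob do this independently for all $j\in[r]$. Alice answers all rounds with the first $j$ that was accepted, and answers arbitrarily if there is none. She fails with probability at most $\tau+(1-\tau e^{-\tau})^r$. We fix $r$ so that the second term is at most $\eps/2$. This proves (ii).

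We next choose the vectors and prove (i). Let $\alpha\in\bC^3$ be a unit vector. Some unit vector $u\in\bR^3$ is orthogonal to both the real and the imaginary part of $\alpha$. Hence $|\ip\alpha a|^2\le1-(u\cdot a)^2$ for every real unit vector $a$. If $a$ is uniform on the sphere, then $u\cdot a$ is uniform on $[-1,1]$, and so
\[
\bE\,\frac1{1-(u\cdot a)^2+\eta}=\int_0^1\frac{dt}{1-t^2+\eta}\longrightarrow\infty\qquad(\eta\downarrow0).
\]
Fix $\eta>0$ for which the integral exceeds $12r+1$. The function averaged on the left is Lipschitz in $a$, uniformly in $u$. Divide the sphere into $N$ cells of equal area and sufficiently small diameter, and take one vector $a_z$ from each cell. Writing $\langle\,\cdot\,\rangle$ for the average over $z\in\bZ_N$, we obtain
\begin{equation}\label{eq:spread}
\Big\langle\frac1{|\ip\alpha{a_z}|^2+\eta}\Big\rangle\ge12r
\qquad\text{for all unit vectors }\alpha\in\bC^3 .
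\end{equation}

Fix a separable measurement, a round $i$ and an index $j$. After averaging over their labels, all pairs other than $(i,j)$ are in the separable state $\bar\psi^{\otimes(nr-1)}$, independently of $\Theta_{ij}$. The joint distribution of $\Theta_{ij}$ and the answer in round $i$ is therefore produced by a separable POVM on the pair $(i,j)$ alone. Refine this POVM into elements $\kb{\beta_o}\otimes\kb{\alpha_o}$ with $\|\alpha_o\|=1$. Taking the trace gives $\sum_o\|\beta_o\|^2=3N$.

Consider an outcome $o$ whose answer has the form $(j,\hat\theta)$, and put $f(z)=|\ip{\beta_o}z|\,|\ip{\alpha_o}{a_z}|$. By \eqref{eq:avg} and \eqref{eq:psi},
\[
\bP(o)=\langle f^2\rangle,\qquad
\bP(o,\ \Theta_{ij}=\hat\theta)=\frac1N\,|\ip{\beta_o\otimes\alpha_o}{\psi_{\hat\theta}}|^2\le\langle f\rangle^2 .
\]
Thus the variance $v_o:=\langle f^2\rangle-\langle f\rangle^2$ satisfies $v_o\le\bP(o,\ \Theta_{ij}\ne\hat\theta)$. Divide the inequality $\langle f\rangle^2\le2f(z)^2+2(f(z)-\langle f\rangle)^2$ by $|\ip{\alpha_o}{a_z}|^2+\eta$ and average over $z$. By \eqref{eq:spread},
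\[
12r\,\langle f\rangle^2\le\frac{2\|\beta_o\|^2}{N}+\frac{2v_o}{\eta}.
\]
With $\kappa:=1+1/(6r\eta)$ this gives
\[
\bP(o)=\langle f\rangle^2+v_o\le\frac{\|\beta_o\|^2}{6rN}+\kappa\,\bP(o,\ \Theta_{ij}\ne\hat\theta).
\]
Summing over these outcomes,
\[
\bP(\text{pair $j$ is chosen in round $i$})\le\frac1{2r}+\kappa\,\bP(\text{pair $j$ is chosen in round $i$, and round $i$ is lost}).
\]
Summing over $j$ gives $1\le\frac12+\kappa\,\bP(\text{round $i$ is lost})$. So (i) holds with $\delta=1/(2\kappa)$.

Finally we prove (iii). Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ be the Pauli matrices. The three states $(\sigma_t\otimes\id)\ket\Phi$ are orthonormal, so $\ket a\mapsto(a\cdot\sigma\otimes\id)\ket\Phi$ is an isometry from $\bC^3$ into two qubits. Bob applies it to his half of $\psi_\theta$ and uses the ebit to teleport the first qubit to Alice. Since $a_z$ is a real unit vector, $a_z\cdot\sigma$ is a unitary with square $\id$. Alice applies $\sum_z\kb z\otimes a_z\cdot\sigma$, and the state becomes
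\[
\Big(\frac1{\sqrt N}\sum_z\zeta^{\theta z}\ket z\Big)\otimes\ket\Phi .
\]
Alice reads off $\theta$ from the first factor. The second factor is a new shared ebit, which they use for the next pair.
\end{proof}

\section{Failure of the strong converse for key distillation}

\begin{theorem}\label{thm:main}
For every $\eps\in(0,1)$ there are constants $c>0$ and $C<\infty$, depending only on $\eps$, with the following property. For every integer $g\ge3$ there is a finite-dimensional mixed state $\rho_{ABE}$, with $E$ classical and $\rho_{AB}$ separable, such that
\begin{align}
l^\eps(\rho^{\otimes n})&\ge n(g-2)-2\lceil\log(1/\eps)\rceil\qquad\text{for all }n,\label{eq:ach}\\
K_D(\rho)&\le(1-c)\,g+C.\label{eq:conv}
\end{align}
The protocols for \eqref{eq:ach} use one message in each direction and satisfy $K_A=K_B$ with certainty. In particular $K_D^\eps(\rho)-K_D(\rho)\ge cg-C-2$, which is arbitrarily large for large $g$.
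\end{theorem}

We first describe the state. Take the game that Theorem~\ref{thm:game} provides for the error $\eps/2$. Let $m=|\cS|=rN$ and $q=2^g$. Draw independently and uniformly
\[
\Theta\in\bZ_N^r,\qquad L\in\cS\cup\{0\},\qquad X\in\bF_q^{\cS},\qquad (Y_s)_{s\in\cS}\in(\bF_q\setminus\{0\})^{\cS}.
\]
Put $Y_0=\sum_{s\in\cS}X_sY_s$ and $Y=(Y_s)_{s\in\cS\cup\{0\}}$, so that $X$ and $Y$ are incident. Let $Y^{-L}$ be $Y$ with the coordinate $L$ deleted, and let
\[
W:=(X_s)_{s\notin S(\Theta)}
\]
consist of the coordinates of $X$ that belong to losing answers. The state $\rho_{ABE}$ is the mixture in which
\begin{itemize}
\item Alice holds $X$ and her halves of $\psi_{\Theta_1}\otimes\dots\otimes\psi_{\Theta_r}$;
\item Bob holds $Y$ and the other halves;
\item Eve holds the classical variable $E=(\Theta,W,L,Y^{-L})$.
\end{itemize}
The marginal $\rho_{AB}=P_{XY}\otimes\bar\psi^{\otimes r}$ is separable. Moreover $I(X:Y)\le H(Y_0)\le g$, since $X$ is independent of $(Y_s)_{s\in\cS}$, and the mutual information of $\bar\psi$ is at most $\log3$.

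\begin{proof}[Proof of Theorem~\ref{thm:main}, achievability]
We may assume that the right-hand side of \eqref{eq:ach}, which we call $l$, is positive. Bob sends the message of Theorem~\ref{thm:game}(ii), and Alice obtains answers $s_1,\dots,s_n$. She announces these answers, all coordinates $X_{i,s}$ with $s\ne s_i$, and a random 2-universal hash function $h$ with $l$ output bits. Since $Y_{i,s_i}\neq0$, Bob can solve his $i$-th equation for $T_i:=X_{i,s_i}$. Both parties output $h(T_1,\dots,T_n)$.

Condition on $\Theta^n$, $L^n$, Bob's message and the answers. All of these are known to Eve, and together they are independent of $(X^n,Y^n)$. Suppose that all answers win. Then $W_i$ does not contain $T_i$. So, apart from $h$, Eve's remaining data consist of
\[
D_i:=\big((X_{i,s})_{s\ne s_i},\,Y_i^{-L_i}\big),\qquad i\in[n],
\]
and the pairs $(T_i,D_i)$ are independent.

We claim that $\pg(T_i|D_i)\le4/q$. Drop the index $i$ and write $s$ for the answer. If $L=0$, then $T=X_s$ is independent of $D$, and the claim holds. If $L\ne0$, fix a guessing rule and the values of all entries of $D$ other than $Y_0$. The pair $(X_s,Y_L)$ is then uniform on $q(q-1)$ values. Whenever the guess is right and $X_L\ne0$, this pair is determined by $Y_0$: the guess gives $X_s$, and the equation then gives $Y_L$. At most $q$ pairs are of this kind. Hence
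\[
\pg(T|D)\le\bP(X_L=0)+\frac1{q-1}=\frac1q+\frac1{q-1}\le\frac4q .
\]

By \eqref{eq:LHL}, the conditional error is at most $\frac12\sqrt{2^l(4/q)^n}\le\eps/2$. Some answer loses with probability at most $\eps/2$. The error \eqref{eq:error} is the average of the conditional errors, so it is at most $\eps$.
\end{proof}

For the converse we show that a rate close to $g$ forces every protocol to resemble the one above. The transcript reveals almost nothing about $Y$, and it reveals almost all of $W$. These two facts are compatible only if the honest parties can name a winning answer in almost every round.

\begin{proof}[Proof of Theorem~\ref{thm:main}, converse]
Take protocols, along a sequence $n\to\infty$, whose errors $\eps_n$ tend to zero and whose rates tend to $K_D(\rho)$. From now on $X,Y,\Theta,L,W,E$ denote the $n$-tuples of the variables above. We let Alice and Bob keep copies of $X$ and $Y$, which does not change the protocol. Together with $F,K_A,K_B$, these are classical random variables on one probability space. Define the deficit $\Delta\in\bR$ by
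\[
\log|\cK|=n(g-\Delta).
\]

\emph{Step 1: an ideal key.} Apply a maximal coupling to \eqref{eq:error}, conditionally on $(F,E)$. This gives a uniform variable $K\in\cK$ which is independent of $(F,E)$ and satisfies $\bP(K_A=K_B=K)\ge1-\eps_n$. By Fano's inequality, $H(K|K_A)$ and $H(K|K_B)$ are at most $1+\eps_n\log|\cK|$. Lemma~\ref{lem:mono} gives
\begin{equation}\label{eq:MI}
I(XK_A:YK_B|F)\le ng+nr\log3 .
\end{equation}
By \eqref{eq:common} with $T=F$, it follows that $(1-2\eps_n)\log|\cK|\le ng+nr\log3+2$. So for large $n$, both $H(K|K_A)$ and $H(K|K_B)$ are at most $n$. We consider only such $n$. Below, the constants implied by $O(n)$ depend only on $r$ and $N$, and \emph{not on $g$}.

Conditionally on any value of $X$, or on any value of $Y$, the initial state of Alice and Bob has mutual information at most $nr\log3$. By Lemma~\ref{lem:mono}, the same bound holds for $I(K_A:K_B|FX)$ and $I(K_A:K_B|FY)$. Then \eqref{eq:common} gives
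\begin{equation}\label{eq:det}
H(K|FX)=O(n),\qquad H(K|FY)=O(n).
\end{equation}
By the chain rule,
\[
I(X:Y|F)-I(X:Y|FK)=I(X:K|F)-I(X:K|FY)\ge H(K|F)-H(K|FX)-H(K|FY).
\]
Together with \eqref{eq:MI}, \eqref{eq:det} and $H(K|F)=n(g-\Delta)$, this shows that
\begin{equation}\label{eq:residual}
I(X:Y|FK)\le n\Delta+O(n).
\end{equation}

\emph{Step 2: the transcript reveals little about $Y$.} Identify $\cS\cup\{0\}$ with $\bZ_{m+1}$. For $\ell\in\bZ_{m+1}^n$ let $Y^{\ell}=(Y_{i,\ell_i})_{i\in[n]}$, and let $Y^{-\ell}$ denote all the other coordinates of $Y$. The key $K$ is independent of $(F,L,Y^{-L})$, so
\[
n(g-\Delta)=H(K|F,L,Y^{-L})\le H(Y^L|F,L,Y^{-L})+H(K|FY).
\]
For fixed $\ell$, the $m+1$ shifts $\ell+t:=(\ell_i+t)_i$ partition the coordinates of $Y$. The chain rule therefore gives
\[
\sum_{t\in\bZ_{m+1}}H\big(Y^{\ell+t}\,\big|\,F,Y^{-(\ell+t)}\big)\le H(Y|F).
\]
The variable $L$ is uniform and independent of $(F,Y)$, because it enters only Eve's system. Averaging over $\ell$ gives $(m+1)H(Y^L|F,L,Y^{-L})\le H(Y|F)$. With \eqref{eq:det} we conclude that
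\begin{equation}\label{eq:Ylarge}
H(Y|F)\ge(m+1)\,n(g-\Delta)-O(n).
\end{equation}

\emph{Step 3: the transcript reveals most of $W$.} Apply Lemma~\ref{lem:mix} conditionally on each value of $(F,K)$, and use \eqref{eq:residual}:
\[
H(XY|FK)\le mn\Delta+mng+O(n).
\]
On the other hand, \eqref{eq:Ylarge}, \eqref{eq:MI} and \eqref{eq:det} give
\[
H(Y|XFK)\ge H(Y|F)-I(X:Y|F)-H(K|FX)\ge mng-(m+1)n\Delta-O(n).
\]
Subtracting, we get $H(X|FK)\le(2m+1)n\Delta+O(n)$. Now $K$ is independent of $(F,\Theta,W)$, and $W$ is a function of $(X,\Theta)$. Hence
\begin{equation}\label{eq:Wsmall}
H(W|F\Theta)=H(W|F\Theta K)\le H(X|FK)\le(2m+1)\,n\Delta+O(n).
\end{equation}

\emph{Step 4: resampling the labels.} Let $V=(F,X,Y)$. As in the copy argument of \cite{ZY}, draw $\Theta^{(0)},\dots,\Theta^{(r)}$ independently from the conditional distribution of $\Theta$ given $V$. Let $W^{(b)}$ consist of the coordinates $X_{i,s}$ with $s\notin S(\Theta^{(b)}_i)$. Each triple $(F,\Theta^{(b)},W^{(b)})$ has the same distribution as $(F,\Theta,W)$, so it satisfies \eqref{eq:Wsmall}.

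Call round $i$ \emph{exposed} if $\bigcap_{b=0}^rS(\Theta_i^{(b)})=\emptyset$. We claim that
\begin{equation}\label{eq:exposed}
\bP(\text{round $i$ is exposed})\ge\delta^r .
\end{equation}
The pair $(X,Y)$ is independent of the labels and of the quantum systems of the game. For each of its values, $F$ is the outcome of a separable measurement on those systems. Thus $V$ is itself the outcome of a separable measurement in the $n$-round game. Given $V$, the best answer for round $i$ loses with probability
\[
e_i(V):=1-\max_{j\in[r],\ \theta\in\bZ_N}\bP(\Theta_{ij}=\theta\,|\,V),
\]
and Theorem~\ref{thm:game}(i) gives $\bE\,e_i(V)\ge\delta$. Round $i$ is exposed if $\Theta^{(j)}_{ij}\ne\Theta^{(0)}_{ij}$ for every $j\in[r]$. Given $V$ and $\Theta^{(0)}$, these $r$ events are independent, and each has probability at least $e_i(V)$. Since $\bE[e_i(V)^r]\ge\delta^r$ by Jensen's inequality, \eqref{eq:exposed} follows.

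Let $\Omega$ be the collection of all $\Theta^{(b)}$ and $W^{(b)}$. It determines which rounds are exposed. In an exposed round it also determines all of $X_i$, which leaves at most $q^m$ possible values of $Y_i$. In any other round there are at most $q^{m+1}$. By \eqref{eq:exposed},
\[
H(Y|\Omega)\le(m+1)ng-\delta^rng .
\]
Using $H(\Theta^{(b)})=nr\log N$ and \eqref{eq:Wsmall}, we obtain
\begin{align*}
H(Y|F)&\le\sum_{b=0}^r\Big(H(\Theta^{(b)})+H(W^{(b)}|F\Theta^{(b)})\Big)+H(Y|\Omega)\\
&\le(r+1)(2m+1)\,n\Delta+(m+1)ng-\delta^rng+O(n).
\end{align*}
Comparing this with \eqref{eq:Ylarge} gives $\Delta\ge cg-C$, where
\[
c=\frac{\delta^r}{(m+1)+(r+1)(2m+1)}
\]
and $C$ depends only on $r$ and $N$. The parameters $r,N,\delta$ depend only on $\eps$. Since $g-\Delta$ tends to $K_D(\rho)$, this proves \eqref{eq:conv}.
\end{proof}

\begin{remark}
For $\eps>1-\pi/4$ one can take $r=1$, so that the quantum part of Bob's system is a single qutrit. In the proof of Theorem~\ref{thm:game}(ii), let Alice cancel the phases of the $\xi_z$ instead of filtering. She then obtains the whole string $\theta$ with probability $\bE\big[(N^{-n}\sum_z|\xi_z|)^2\big]\ge(\bE|\xi_z|)^2=\pi/4$. Shortening the key by a further constant number of bits makes the hashing error smaller than $\eps-(1-\pi/4)$. The proofs of Theorem~\ref{thm:game}(i) and of \eqref{eq:conv} hold for every $r$.
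\end{remark}

\begin{corollary}\label{cor:ebit}
Let $\rho$ be the state of Theorem~\ref{thm:main}, with $g$ so large that $K_D(\rho)<g-2$.
\begin{enumerate}
\item[(i)] From $\rho^{\otimes n}$ and one ebit, every key rate below $g-2$ is achievable with error exponentially small in $n$, and the ebit is returned exactly.
\item[(ii)] Let Alice and Bob share, in each copy, the additional state $\ket{\phi_t}=\sqrt{1-t}\,\ket{00}+\sqrt t\,\ket{11}$, and put $\rho_t=\rho\otimes\kb{\phi_t}$. Then $K_D(\rho_t)\ge g-2>K_D(\rho_0)$ for all $t\in(0,\frac12]$. In particular, $K_D$ is discontinuous at $\rho_0$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), use Theorem~\ref{thm:game}(iii) in the achievability proof. All answers then win with certainty, and only the hashing error $\frac12\sqrt{2^{l-n(g-2)}}$ remains. For (ii), a local filter turns a copy of $\phi_t$ into an exact ebit with probability $2t$. So $n$ copies supply an ebit except with probability $(1-2t)^n$, and (i) applies. On the other hand $\phi_0$ is a product state, so $K_D(\rho_0)=K_D(\rho)$.
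\end{proof}

The relative gain in Theorem~\ref{thm:main} has to vanish as $\eps\to0$. This follows from a routine argument of Fano type, which we include for completeness.

\begin{proposition}\label{prop:weak}
For every finite-dimensional state $\rho_{ABE}$ and every $\eps\in(0,1)$, we have $K_D^\eps(\rho)\le K_D(\rho)/(1-\eps)$.
\end{proposition}

\begin{proof}
Take a protocol on $n$ copies with error at most $\eps$ and key length $l=\log|\cK|$. Append the following test. Alice announces a random 2-universal hash function with $t$ output bits, together with its value on $K_A$. Bob announces whether $K_B$ gives the same value. If it does not, both replace their keys by a fixed $k_0\in\cK$. Call the new keys and the new transcript $K_A',K_B',F'$.

Let $K''=K_A$ if $K_A=K_B$, and $K''=k_0$ otherwise. Then $K_A'=K_B'=K''$ except with probability at most $2^{-t}$. By data processing, the state of $K''FE^n$ is within trace distance $\eps$ of one in which $K''$ is uniform and independent of $FE^n$. For classical-quantum states at trace distance at most $\eps$, the conditional entropies of the classical part differ by at most $\eps l+2$ \cite[Lemma 2]{Winter}. Hence $H(K''|FE^n)\ge(1-\eps)l-2$. Apart from the independent choice of hash function, the test reveals $t+1$ bits. Two applications of Fano's inequality now give
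\[
H(K_A'|F'E^n)-H(K_A'|K_B')\ge(1-\eps-2^{1-t})\,l-t-5 .
\]
By the Devetak--Winter theorem \cite{DW}, the left-hand side is a key rate achievable with vanishing error from independent runs of the extended protocol. It is therefore at most $nK_D(\rho)$. Divide by $n$, let $n\to\infty$, and then let $t\to\infty$.
\end{proof}

\section{Communication above the distillable key}

We return to the scenario of Salzmann and Datta. Alice picks a message $M$ uniformly from a set $\cM_n\subset\{0,1\}^{l}$ which is known to Eve. She encrypts it with her distilled key and publishes $M\oplus K_A$. Bob decrypts with $K_B$. After privacy amplification at a rate above $H(X|E)$, Eve's guessing probability tends to one for almost all sets $\cM_n$ up to an exponential size \cite{SD}. For our states it stays within $\eps$ of that of a blind guess, for every set.

\begin{corollary}\label{cor:secure}
For every $\eps\in(0,1)$ and every $G>0$ there are a finite-dimensional mixed state $\rho_{ABE}$ and a rate $R\ge K_D(\rho)+G$ with the following property. For all sufficiently large $n$, there is a protocol on $\rho^{\otimes n}$ with keys of $l\ge nR$ bits such that Bob always decrypts correctly and, for every non-empty $\cM_n\subset\{0,1\}^l$,
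\[
\pg\big(M\,\big|\,M\oplus K_A,\,F,\,E^n\big)\le\eps+\frac1{|\cM_n|}.
\]
\end{corollary}

\begin{proof}
In Theorem~\ref{thm:main} choose $g\ge3$ with $cg\ge C+G+3$, and let $R=g-3$. Then $R\ge K_D(\rho)+G$. For large $n$, the protocol for \eqref{eq:ach} has $l\ge nR$, and it satisfies $K_A=K_B$. For the guessing probability we argue as in \cite[Proposition 7]{SD}. With an ideal key, Eve's data would be independent of $M$, and any guess would be right with probability at most $1/|\cM_n|$. Passing to the real key changes this probability by at most $\eps$.
\end{proof}

Thus the distillable key of a mixed tripartite state is not, in general, the threshold for total insecurity. Our examples need quantum systems for both honest parties. They also need labels which govern what Eve knows, and which the honest parties can read reliably only with the help of entanglement. Whether the strong converse holds for all classical sources, and for all states in which Eve holds a purification, is left open.

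\end{document}
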